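# THE ABSOLUTE GAP OF THE COLUMN GENERATION BOUND FOR MULTIPLE-DEPOT VEHICLE SCHEDULING ON A FIXED NETWORK

Claude

*Autonomous unpublished manuscript*

We ask whether the absolute gap of the column generation bound for multiple-depot vehicle scheduling can grow with the number of trips when the network stays fixed. We assume that trips run between $\nu$ relief points, which determine the travel times and costs apart from a linear waiting cost. Let $m$ be the number of depots and $\mu=\min\{m,\nu\}$. Let $U$ be twice the largest cost of leaving and reentering a depot, plus the cost of waiting through the horizon. We show that a fractional solution with $\Delta=2\nu\mu(\mu-1)$ vehicles to spare can be rounded in polynomial time at an extra cost of at most $\Delta U$. With unlimited vehicles, the gap is therefore at most $2\nu^3U$, whatever the numbers of trips and depots. For $\mu\ge3$ it can be of order $\mu\nu U$, and without spare vehicles it can be linear in the number of trips. If the cost of a trip may depend on the depot, the worst gap with unlimited vehicles is $\Theta(m^2\nu U)$ for $m\ge4$. By contrast, the additive bound based on the assignment and shortest path relaxations can have a linear gap with two depots and two relief points, for all residual costs valid for these relaxations.

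---

In the multiple-depot vehicle scheduling problem (**MDVSP**), $n$ timetabled trips must be shared among the vehicles of $m$ depots $D_1,\dots,D_m$, where $D_k$ holds $r_k$ vehicles. Each vehicle used performs a sequence of trips and then returns to its own depot, and the total cost is to be minimized. The places where trips begin and end are called relief points. In a transit system, many trips share the same few relief points.

The problem is NP-hard for $m\ge2$ (Bertossi, Carraresi and Gallo 1987). Carpaneto et al. (1989) solved it by branch-and-bound with the additive technique of Fischetti and Toth (1989). Ribeiro and Soumis (1994) used instead the continuous relaxation of a set partitioning model, solved by column generation. They reported average gaps below 0.001%, against about 0.9% for the additive bound, and saw no deterioration as trips or depots were added. Their worst-case analysis, however, concerns only the weaker bounds. Later work solved large real instances (Löbel 1997), added valid inequalities (Hadjar, Marcotte and Soumis 2006), and exploited the small number of relief points to shrink the model (Kliewer, Mellouli and Suhl 2006). We know of no earlier bound on the absolute gap that is independent of the number of trips and the size of the fleet.

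In this paper, we obtain such a bound when some vehicles are spare. The idea is to divide the trips among the depots so that, at every relief point and at all times, the cumulative departures and arrivals of each depot stay close to their fractional values. A small stock of vehicles at each relief point then absorbs the errors for the whole horizon. The closest earlier results concern other problems. Discrepancy bounds for initial segments were used to bound integrality gaps in bin packing by Eisenbrand, Pálvölgyi and Rothvoß (2013), and in flow time scheduling by Bansal, Rohwedder and Svensson (2022). The guarantees obtained there grow with the size of the instance. Antoniadis et al. (2011) showed that intervals can be divided among several colors with loads differing by at most one. In our terms, this is the case of one relief point and equal fractional shares.

Section 1 states the model, with and without vehicle types. Section 2 gives the rounding procedures, and Section 3 derives the upper bounds on the gap. In Section 4 we show that the bound for vehicle types is tight up to a constant factor, and that spare vehicles are needed even in the basic model. Section 5 shows that the additive bound admits no such guarantee. The last section discusses what remains open.

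## 1. MODEL FORMULATION

There are $\nu$ relief points. Trip $j$ leaves point $a_j$ at time $s_j$ and reaches point $b_j$ at time $e_j>s_j$. An empty vehicle needs time $\tau(b,a)$ to go from $b$ to $a$. The pair $(i,j)$ is *compatible* if $e_i+\tau(b_i,a_j)\le s_j$, and its cost is then

$$c_{ij}=d(b_i,a_j)+w\,(s_j-e_i). \tag{1}$$

Going from $D_k$ to point $a$ costs $\alpha_k(a)$, and returning from point $b$ costs $\beta_k(b)$. These costs include any fixed charge for the vehicle. All data are nonnegative rationals, and the $r_k$ are integers. Neither symmetry nor the triangle inequality is assumed.

A *duty* is a nonempty sequence of trips $j_1,\dots,j_h$ whose consecutive pairs are compatible. At depot $D_k$ it costs

$$\alpha_k(a_{j_1})+c_{j_1j_2}+\dots+c_{j_{h-1}j_h}+\beta_k(b_{j_h}).$$

We call this the *basic model*. The test problems of Ribeiro and Soumis have this form, with $d=\lfloor8\tau\rfloor$ and $w=2$.

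They also suggested letting depots stand for vehicle types. In the *model with vehicle types*, a duty of $D_k$ pays an additional $t_{jk}\in[0,\infty]$ for each of its trips $j$. An infinite value forbids the assignment.

Let $\Omega_k$ be the set of duties allowed at $D_k$, let $\Omega$ be the disjoint union of these sets, and let $c_p$ be the cost of $p\in\Omega$. We write $y(\Omega')=\sum_{p\in\Omega'}y_p$.

**Problem MDVSP**

$$\text{Minimize}\quad c(y)=\sum_{p\in\Omega}c_py_p$$

subject to

$$\sum_{p\ni j}y_p=1\quad\text{for every trip } j, \tag{2}$$

$$y(\Omega_k)\le r_k\quad\text{for } k=1,\dots,m, \tag{3}$$

$$y_p\in\{0,1\}\quad\text{for all }p\in\Omega.$$

A feasible solution is called a *schedule*, and the optimal value is denoted by $z_{\rm OPT}$. A *fractional solution* is a vector $y\ge0$ that satisfies (2) and (3). The least cost of a fractional solution is the column generation bound $z_{\rm CG}$. The vehicles are *unlimited* if (3) is dropped.

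Gaps will be measured in the unit

$$U=2C+wH,\qquad\text{where}\quad C=\max_{k,a,b}\{\alpha_k(a)+\beta_k(b)\},\quad H=\max_je_j-\min_js_j .$$

This unit does not change when trips are added within the same horizon.

## 2. ROUNDING ALONG THE TIME LINES

The *departure line* of a relief point lists the trips that leave it, in order of starting time. Its *arrival line* lists the trips that reach it, in order of ending time. Ties are broken arbitrarily and empty lines are ignored. There are at most $2\nu$ lines, and every trip lies on one line of each kind.

Let $Q$ be a set of $\kappa$ *classes*. Let $z=(z_{jq})$ be a nonnegative rational matrix with $\sum_{q\in Q}z_{jq}=1$ for every trip $j$. A *$\delta$-rounding* of $z$ is a 0–1 matrix $\hat z$ with the same row sums, which vanishes wherever $z$ does and satisfies

$$\Big|\sum_{j\in I}(\hat z_{jq}-z_{jq})\Big|\le\delta \tag{4}$$

for every class $q$ and every initial segment $I$ of a line.

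The tools of this section are classical. The first proposition applies the pairing argument for two permutations (see Spencer 1987) to each pair of classes, within the digit-by-digit rounding of Lovász, Spencer and Vesztergombi (1986). See Doerr and Srivastav (2003) for discrepancy with several colors.

**Proposition 1.** *For every rational linear function $\varphi$, a $(\kappa-1)$-rounding with $\varphi(\hat z)\le\varphi(z)$ can be found in polynomial time.*

**Proof.** We first show that every set $J$ of trips has signs $\chi_j=\pm1$ with $|\sum_{j\in I\cap J}\chi_j|\le1$ for all initial segments $I$. On each line, pair the first two members of $J$, then the next two, and so on. The pairs from the departure lines form a matching, and so do those from the arrival lines. The union of two matchings is bipartite, so the two members of every pair can be given opposite signs. An initial segment splits at most one pair of its line or contains its one unpaired member, which gives the claim.

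Let $B$ be a common denominator of $z$, and let $L$ be the least integer with $2^L>nB$. Each row of $z$ is a convex combination of the vectors of sum one obtained by rounding its entries up or down to multiples of $2^{-L}$. Replace the row by such a vector that minimizes $\varphi$, found by rounding up the entries with the smallest coefficients. This does not increase $\varphi$, and it changes the sum of a column over an initial segment by less than $1/B$.

Now take $\ell=L,L-1,\dots,1$ in turn, and suppose that all entries are multiples of $u=2^{-\ell}$. Each row has an even number of odd multiples of $u$. Pair these entries arbitrarily. For two classes $q<q'$, let $J$ be the set of rows in which $q$ and $q'$ are paired, and take signs $\chi$ for $J$ as above. For each $j\in J$, add $u\chi_j$ to entry $(j,q)$ and subtract it from entry $(j,q')$. Replacing $\chi$ by $-\chi$ if necessary, this does not increase $\varphi$.

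When all pairs of classes have been treated, the entries are nonnegative multiples of $2u$. Row sums and zero entries are unchanged. Each class belongs to $\kappa-1$ pairs, so its sum over an initial segment has moved by at most $(\kappa-1)u$.

The final matrix is 0–1, and the left side of (4) is less than $\kappa-1+1/B$. Being a multiple of $1/B$, it is at most $\kappa-1$. ∎

When there are many classes, the method of Bohus (1990) can do better.

**Proposition 2.** *Proposition 1 also holds with $7\lfloor1+\log_{4/3}(n\kappa)\rfloor$ in place of $\kappa-1$.*

**Proof.** Suppose that $f>0$ entries are fractional. For each line and each class, cut the list of fractional entries into consecutive groups of eight and a remainder of at most seven. Minimize $\varphi$ over values in $[0,1]$ for the $f$ entries, keeping the row sums and the group sums fixed.

At most $f/2$ rows contain a fractional entry, and there are at most $2f/8$ groups. An optimal vertex therefore has at most $3f/4$ fractional entries. The fractional entries of a class in an initial segment consist of whole groups and at most seven others, so their sum changes by at most seven. After $\lfloor1+\log_{4/3}(n\kappa)\rfloor$ repetitions, no fractional entry is left. ∎

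In what follows,

$$\delta(\kappa)=\min\big\{\kappa-1,\ 7\lfloor1+\log_{4/3}(n\kappa)\rfloor\big\}.$$

## 3. UPPER BOUNDS ON THE GAP

We now show that, once every trip has a class, the rest of the schedule can be found as a single minimum cost flow. The classes may be the depots. In the basic model they may instead be the points where the duties begin, and this choice removes the dependence on $m$. The network below is a variant of the time-space network of Kliewer, Mellouli and Suhl.

**Theorem 1.** *Let $y$ be a rational fractional solution, given by its nonzero components.*

i. *In the basic model, let $\mu=\min\{m,\nu\}$. If $y(\Omega)+2\nu\mu\,\delta(\mu)\le\sum_kr_k$, then a schedule of cost at most $c(y)+2\nu\mu\,\delta(\mu)\,U$ can be found in polynomial time.*

ii. *In the model with vehicle types, if $y(\Omega_k)+2\nu\,\delta(m)\le r_k$ for every $k$, then a schedule of cost at most $c(y)+2\nu m\,\delta(m)\,U$ can be found in polynomial time.*

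**Proof.** In case ii, and in case i with $m\le\nu$, the class of a duty is its depot. In case i with $m>\nu$, the class of a duty is the starting point of its first trip. Let $\kappa$ be the number of classes and $\delta=\delta(\kappa)$. Let $z_{jq}$ be the total weight in $y$ of the duties of class $q$ that contain $j$. By (2), the rows of $z$ sum to one.

*The network.* There are a source, a sink, and a node $D_k$ for each depot. Node $D_k$ is joined to the sink by an arc of cost zero and capacity $r_k$. In case i, the total flow is also limited to $\sum_kr_k$.

Each class $q$ has its own layer, with nodes $j^-$ and $j^+$ for the start and the end of every trip. The nodes $j^-$ are arranged along the departure lines, and the nodes $j^+$ along the arrival lines. The layer has the following arcs.

1. A *trip arc* $j^-\to j^+$ whenever $z_{jq}>0$. It costs zero in case i and $t_{jq}$ in case ii.
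2. A *connection arc* $i^+\to j^-$ of cost $c_{ij}$ for each compatible pair.
3. A *waiting arc* from each node of a line to the next, costing $w$ times their difference in time.
4. *Depot arcs.* If $q$ is a depot, these go from the source to each $j^-$ at cost $\alpha_q(a_j)$, and from each $j^+$ to $D_q$ at cost $\beta_q(b_j)$. If $q$ is a relief point, they go from the source to each $j^-$ with $a_j=q$ at cost zero, and from each $j^+$ to each $D_k$ at cost $\alpha_k(q)+\beta_k(b_j)$.
5. Two *reserve arcs* of cost $C$ for each line. One goes from the source to the first node of the line. The other leaves the last node, and goes to the sink in case i and to $D_q$ in case ii.

A cycle would have to use a trip arc. Time increases along trip arcs and never decreases within a layer, so the network is acyclic.

*A feasible flow.* Each duty $p$ with $y_p>0$ is a path of cost $c_p$ in the layer of its class. Hence $y$ gives a flow of cost $c(y)$, which puts $z$ on the trip arcs and nothing on the waiting and reserve arcs.

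Let $\hat z$ be a $\delta$-rounding, and replace $z$ by $\hat z$ on the trip arcs. Consider a line in layer $q$, and let $E_h$ be the sum of $\hat z_{jq}-z_{jq}$ over its first $h$ trips. Put flow $\delta$ on the reserve arc that enters the line. On the waiting or reserve arc that leaves its $h$th node, put

$$\delta-E_h\ \text{ for a departure line},\qquad \delta+E_h\ \text{ for an arrival line}.$$

These values are nonnegative by (4). They restore conservation, because the flow on the trip arc at the $h$th node has changed by $E_h-E_{h-1}$, where $E_0=0$.

Each layer carries at most $2\nu\delta$ more units than before, and the flows on the depot arcs are unchanged. In case i, the flow through $D_k$ is still $y(\Omega_k)$, and the total flow is at most $y(\Omega)+2\nu\kappa\delta$. In case ii, the flow through $D_k$ is at most $y(\Omega_k)+2\nu\delta$. All capacities are thus respected.

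The terms in $\delta$ cost at most $\delta(2C+wH)=\delta U$ for each line of each layer. The remaining change in cost is linear in $\hat z-z$, say $\varphi(\hat z)-\varphi(z)$. By Propositions 1 and 2, we can choose $\hat z$ so that this change is not positive. The flow then costs at most

$$c(y)+2\nu\kappa\delta U. \tag{5}$$

*The schedule.* Fix the flow on the trip arcs at $\hat z$. All bounds are integers, so an integer flow of cost at most (5) can be found in polynomial time. Decompose it into paths, and discard those without a trip arc. Every trip lies on exactly one of the remaining paths.

Let $i$ and $j$ be consecutive trips of a path. Between them, the path follows an arrival line to the end of some trip $i'$, takes a connection arc to the start of some trip $j'$, and follows a departure line. Therefore $b_{i'}=b_i$, $a_{j'}=a_j$, and

$$e_i+\tau(b_i,a_j)\le e_{i'}+\tau(b_{i'},a_{j'})\le s_{j'}\le s_j .$$

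So $(i,j)$ is compatible, and by (1) this part of the path costs exactly $c_{ij}$. The trips of each path thus form a duty.

If the path passes through $D_k$, give its duty to that depot. This respects (3). In case i, some paths may reach the sink by a reserve arc. Give their duties to any unused vehicles, of which there are enough by the limit on the total flow.

It remains to pay for leaving and reentering the depot. A path without reserve arcs reaches its first trip from a depot arc on the same departure line, and leaves its last trip by a depot arc on the same arrival line. These two arcs cost exactly what the duty owes. Any other path has a reserve arc, whose cost $C$ covers this amount at every depot. Since all arc costs are nonnegative, no duty costs more than its path. ∎

In part i, it does not matter which depots hold the spare vehicles. If an optimal fractional solution leaves too few, the theorem applies after the missing ones are added. Taking $y$ optimal and all $r_k$ large gives the next result.

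**Corollary 1.** *With unlimited vehicles, the basic model satisfies*

$$z_{\rm OPT}-z_{\rm CG}\le2\nu\mu(\mu-1)U\le2\nu^3U,$$

*and the model with vehicle types satisfies $z_{\rm OPT}-z_{\rm CG}\le2\nu m(m-1)U$.*

## 4. WORST-CASE ANALYSIS

We begin with vehicle types, for which Corollary 1 has the right order in both $m$ and $\nu$. The proof takes the adversary for on-line edge orientation (see Ajtai et al. 1998) and unfolds its game tree into a timetable of nested trips.

**Theorem 2.** *Let $m\ge4$, $h=\lfloor m/2\rfloor$ and $\nu\ge1$. There is an instance with vehicle types and unlimited vehicles, in which every allowed duty costs one and $U=2$, such that*

$$z_{\rm OPT}-z_{\rm CG}\ge\nu h(h-1)/4 .$$

*Hence the worst gap in this model, with unlimited vehicles and $m\ge4$, is $\Theta(m^2\nu U)$.*

**Proof.** Take $\alpha_k=1$ and $\beta_k=d=w=0$. All $t_{jk}$ will be zero or infinite. It is enough to treat one relief point $a$, with $\tau(a,a)=0$. For general $\nu$, place a copy of the timetable at each point, and make the travel times between distinct points longer than the horizon.

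We build a binary tree whose nodes carry vectors $\xi\in\mathbb Z^m$, with $\xi=0$ at the root. A node whose coordinates are all distinct is a leaf. At any other node, choose $k\ne l$ with $\xi_k=\xi_l$. One child is obtained by adding one to $\xi_k$ and subtracting one from $\xi_l$, and the other by doing the reverse.

The coordinates always sum to zero. Consecutive values among them differ by at most two, since replacing two copies of $x$ by $x-1$ and $x+1$ preserves this property. Thus $|\xi_k|\le2m$. Each step increases $\sum_k\xi_k^2$ by two, so the tree has a finite depth $r\le2m^3$.

Number the leaves $\lambda=1,2,\dots$ from left to right, and give leaf $\lambda$ the period $[\lambda,\lambda+1]$. Each inner node has one *shared trip*. It lasts through the periods of the leaves below the node, and is allowed only at the two depots $k,l$ chosen there. Let $n_k(\lambda)$ count the shared trips that run in period $\lambda$ and are allowed at $D_k$. For every $k$, add *private trips*, allowed only at $D_k$ and lasting one period each. There are $r-\lceil n_k(\lambda)/2\rceil$ of them in period $\lambda$, and $r$ of them in the period $[0,1]$.

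For a fixed $k$, list once each shared trip allowed at $D_k$, and twice each private trip of $D_k$. At most $2r$ listed trips run in any period. Assigning them greedily by starting time divides them into at most $2r$ duties, with the two copies of a trip in different duties. Give each of these duties weight $1/2$. Doing so for all $k$ covers every trip exactly once, and hence $z_{\rm CG}\le mr$.

Now take any schedule. Descend from the root, always increasing the coordinate of the depot that performs the shared trip of the current node. We reach a leaf $\lambda$ with vector $\xi$. In period $\lambda$, depot $D_k$ performs $(n_k(\lambda)+\xi_k)/2$ shared trips, and so at least $r+(\xi_k-1)/2$ trips in all. It also needs $r$ vehicles in the period $[0,1]$. The schedule therefore uses at least

$$mr+\sum_{k:\,\xi_k>0}(\xi_k-1)/2$$

vehicles. Let $h'$ be the larger of the numbers of positive and of negative coordinates. The coordinates are distinct and sum to zero, so $h'\ge h$ and the positive ones sum to at least $h'(h'+1)/2$. The excess over $mr$ is then at least $h'(h'-1)/4\ge h(h-1)/4$. ∎

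In the basic model, any vehicle may perform any trip. A single spare vehicle might then resolve many conflicts in succession, and a different construction is needed to prevent this.

We call a network *metric* if it has the following form. The travel time $\tau$ is a metric of diameter $\bar\tau$, and distinct points are at distance at least one. The depots stand at relief points, with $D_k$ at point $k$ for $k\le\mu$. The costs are

$$d=\tau,\qquad w=0,\qquad\alpha_k(a)=\beta_k(a)=F/2+\tau(D_k,a),$$

where $F\ge0$ is the fixed charge for a vehicle. A duty that begins and ends at different points costs at least $F+1$, whichever depot performs it.

**Theorem 3.** *Consider the basic model on any metric network with $\mu\ge3$, and let $g=\lfloor(\mu-1)/2\rfloor$. For every integer $R\ge1$, there is a timetable of $n=32g\nu R$ trips with the following properties when the vehicles are unlimited.*

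i. *An optimal fractional solution uses $n/4$ vehicles, an integer number at each depot, and costs $Fn/4$.*

ii. *Every schedule uses $n/4+S$ vehicles for some $S\ge0$, and costs at least*

$$Fn/4+FS+R\max\{0,\ g\nu-12S\}.$$

**Proof.** We use a small case of the familiar grid of crossing paths (see Garg, Vazirani and Yannakakis 1997), balanced by a third commodity as in Vygen (1995).

*The grid.* Take a $2\times2$ grid with its rows directed to the right and its columns downward. Extend both rows to paths from a new node $o_1$ to a new node $o_1'$. Extend both columns to paths from a new node $o_2$ to a new node $o_2'$. Split each of the four grid nodes into an entrance and an exit, joined by a *central arc*.

The resulting acyclic graph $\Gamma$ has twelve nodes, four central arcs and twelve other arcs. Each noncentral arc goes from one of the six nodes of outdegree two to one of the six nodes of indegree two. A path from $o_1$ to $o_1'$ traverses a whole row, and a path from $o_2$ to $o_2'$ traverses a whole column. Two such paths therefore share a central arc.

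*The timetable.* Number the nodes of $\Gamma$ from 1 to 12 in topological order. In the interval $(\bar\tau,\bar\tau+1)$, choose *instants* $\theta(i,u,\gamma)$ for $1\le i\le R$, $1\le u\le12$ and $1\le\gamma\le g$, increasing in the lexicographic order of $(i,u,\gamma)$.

For every relief point $a$, every *round* $i$ and every *index* $\gamma$, create a copy of $\Gamma$ in which node $u$ stands for point $a$ at time $\theta(i,u,\gamma)$. We call $a$ the *hub* of the copy. The copy has 32 trips:

- Each of the sixteen arcs is a trip from $a$ to $a$, between the instants of its ends.
- Eight *opening trips* start at time 0. One goes from point $2\gamma-1$ to $o_1$, and one from point $2\gamma$ to $o_2$. These two are called *special*. The other six go from point $2g+1$ to the nodes of outdegree two.
- Eight *closing trips* end at time $2\bar\tau+1$. One goes from $o_1'$ to point $2\gamma-1$, and one from $o_2'$ to point $2\gamma$. The other six go from the nodes of indegree two to point $2g+1$.

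At every node, two trips end and two trips start.

*Proof of i.* In each copy, give the two rows to $D_{2\gamma-1}$ and the two columns to $D_{2\gamma}$. Give each noncentral arc, as a path by itself, to $D_{2g+1}$. Complete every path with the opening trip from the point of its depot and the closing trip back to that point, and give it weight $1/2$. Every trip is covered exactly once, and every duty costs $F$. The weight at each depot is the number of opening trips assigned to it. The $n/4$ opening trips start simultaneously, so no fractional solution costs less than $Fn/4$.

*Proof of ii.* An opening trip has no predecessor, and a closing trip has no successor. Every connection thus takes place between two instants, which are less than one time unit apart. It follows that all trips of a duty have the same hub.

Suppose that hub $a$ has $n/(4\nu)+S_a$ duties, so that $S_a\ge0$ and $S=\sum_aS_a$. At any time in $(\bar\tau,\bar\tau+1)$ other than an instant, exactly $n/(4\nu)$ trips of this hub are running. Hence exactly $S_a$ of its duties are idle, that is, not performing a trip.

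Fix $a$ and a round $i$. For each $u$, choose a *check time* just after $\theta(i,u,g)$. At most $12S_a$ duties of the hub are idle at one or more of these twelve times. Distinct opening trips lie in distinct duties. So for at least $g-12S_a$ indices $\gamma$, the duties of both special trips are busy at all twelve check times.

Follow one of these two duties from the end of its opening trip. It cannot stop during the round or wait across a check time. It therefore ends with a closing trip of round $i$. Each of its waits leads from an instant $\theta(i,u,\gamma')$ to an instant $\theta(i,u,\gamma'')$ with $\gamma''>\gamma'$. Trips preserve the index, so the index never decreases along the duty.

If the duty ends at the point where it began, its closing trip has index $\gamma$. It then never waits, and it follows a path from $o_1$ to $o_1'$, or from $o_2$ to $o_2'$, in its own copy. The two duties cannot both do so, because they would share a central trip. One of them therefore costs at least $F+1$.

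The duties found for different hubs, rounds and indices are distinct. There are at least $R(g\nu-12S)$ of them, and every other duty costs at least $F$. ∎

**Corollary 2.** *The instances of Theorem 3 satisfy the following.*

i. *With unlimited vehicles, $F=2\bar\tau$ and $R\ge F/12$, the gap is at least $g\nu U/48$.*

ii. *If the depots hold the vehicles of the fractional solution and at most $g\nu/24$ others in total, the gap is at least $n/64$.*

**Proof.** In case i, Theorem 3 gives a gap of at least $FS+(F/12)(g\nu-12S)=Fg\nu/12$, and $U\le4F$. In case ii, a schedule exists, since the two arrivals at each node can be connected to its two departures. Every schedule has $S\le g\nu/24$, so the gap is at least $Rg\nu/2=n/64$. ∎

Thus, for $\mu\ge3$, any guarantee independent of $n$ needs a number of spare vehicles of order at least $\mu\nu$.

We also notice that fixing the network does not make the problem easy. Vygen showed that the arc-disjoint paths problem is NP-complete in acyclic digraphs with three sets of parallel demands, even when the demands make the graph Eulerian. Encode such a graph at one hub in place of $\Gamma$, with an opening and a closing trip for each demand. A schedule costing $F$ per demand exists, for $F>0$, exactly when the paths do. Hence **MDVSP** is NP-hard for $m=\nu=3$, with unlimited vehicles.

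## 5. COMPARISON WITH THE ADDITIVE BOUND

The additive bound is computed on the graph whose nodes are the trips and the depots. Its arcs join compatible trips, and join each depot to each trip in both directions. A duty is a circuit through exactly one depot.

The assignment relaxation **AP** allows every circulation with one unit through each trip and at most $r_k$ units through $D_k$. The shortest path relaxation $\mathbf{SP}_j$ allows every nonnegative combination of duties with one unit through trip $j$.

An additive procedure solves **AP** first, followed by any finite sequence of these relaxations. After finding the optimal value $v$ of a relaxation under the current arc costs $c'$, it passes on residual costs $c''\ge0$ such that

$$v+c''\cdot x\le c'\cdot x\quad\text{for every feasible solution }x\text{ of that relaxation}. \tag{6}$$

The bound $z_{\rm ADD}$ is the sum of the values found. Condition (6) holds for all residual costs between zero and the linear programming reduced costs, which are those studied by Ribeiro and Soumis. Their worst-case examples use one particular dual solution. The next example works for every choice. Its support argument is of the kind used for fixed points of block-coordinate methods (Werner, Průša and Dlask 2020).

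**Theorem 4.** *Consider the basic model on the metric network with two relief points at distance one, a depot at each, and unlimited vehicles. For every integer $M\ge2$, there is a timetable of $n=6M$ trips on which every additive procedure gives*

$$z_{\rm ADD}\le z_{\rm CG}-(n/3-4).$$

**Proof.** In each of the periods $[0,1]$, $[1,2]$ and $[2,3]$, let $M$ trips leave each point and last the whole period. In the middle period, all trips cross to the other point. In the first and last periods, one trip from each point crosses and the others return to where they started.

Define $x$ as follows. Put one unit on the arc to each first-period trip from the depot at its starting point. Put one unit on the arc from each last-period trip to the depot at its ending point. Put $1/M$ on every pair $(i,j)$ in consecutive periods with $b_i=a_j$. Then $x$ is feasible for **AP** and costs $2MF$. It is optimal, because at least $2M$ units must leave and reenter the depots. Let $Z$ be its support.

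A path in $Z$ from a depot through three trips returns to that depot exactly when one of its first and last trips crosses and the other does not. A given arc of $Z$ fixes at most one of these two trips, and the other can be chosen to be of either kind. Every arc of $Z$ therefore lies on a duty contained in $Z$. For each $j$, a positive multiple of the sum of these duties is feasible for $\mathbf{SP}_j$ and has support exactly $Z$.

Applying (6) to $x$ shows that the first residual costs vanish on $Z$. Suppose that the current costs are nonnegative and vanish on $Z$. The next relaxation has a feasible solution with support $Z$, so its value is zero. Applying (6) to that solution shows that the new residual costs again vanish on $Z$. By induction, $z_{\rm ADD}=2MF$.

In any fractional solution, the duties containing a middle trip have total weight $2M$. Those containing one of the four other crossing trips have weight at most four. Each of the rest must travel empty between the two points, and costs at least $F+1$. Hence $z_{\rm CG}\ge2MF+2M-4$. ∎

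On the same network, Corollary 1 gives $z_{\rm OPT}-z_{\rm CG}\le8U$ for every timetable.

## 6. CONCLUSIONS

On a fixed network, with a fixed horizon and enough spare vehicles, the absolute gap of the column generation bound stays bounded as trips are added. In the basic model it also stays bounded as depots are added, provided that $U$ does. A schedule within this gap can be found in polynomial time. The additive bound has no such property, and neither does the column generation bound when the fleet is tight.

With vehicle types and unlimited vehicles, the worst gap is $\Theta(m^2\nu U)$ for $m\ge4$. For the basic model we have not determined the exact order. With unlimited vehicles and $\mu\ge3$, it lies between $\Omega(\mu\nu U)$ and $O(\mu^2\nu U)$, so it is linear in $\nu$ for each fixed $m\ge3$. By Proposition 2, an example attaining the larger order would need a number of trips exponential in $\mu$.

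The guarantees are informative when there are many trips per relief point. They do not account for the very small gaps observed on random test problems in which $\nu$ grows in proportion to $n$. The proof also uses the freedom to recombine duties at relief points, so limits on the length or duration of a duty would require another argument.
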